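\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,bm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Exact Rate of Gaussian Approximation\\ in Function-on-Scalar Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Function-on-scalar quantile regression can be fitted by running one quantile regression at each of the $T$ locations where $n$ curves are observed. Liu, Li and Morris proved that the centered and scaled estimators are uniformly within $o_p(1)$ of a Gaussian process when $\log T\log n=o(n^{1/3})$. Under their model assumptions, we show that the approximation error is $O_p(n^{-1/4}\sqrt{\log T})$ whenever this quantity is bounded. The rate is exact for every sequence of grids, including its logarithmic factor: in the worst case no Gaussian vector does better, whatever its mean and covariance. Gaussian approximation therefore holds over the model class if and only if $\log T=o(n^{1/2})$. We also find the exact order of the uniform Bahadur remainder, cover rough and discontinuous residual processes, and justify bootstrap confidence bands when $\log T=o(n^{1/2})$. The main tool is a coupling in the maximum norm, with error $O(\sqrt{m\log m/n})$, for normalized sums of $m$-dimensional vectors with bounded entries and arbitrary covariance.
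\end{abstract}

\noindent{\it Keywords:} Functional data; Quantile regression; Bahadur representation; Strong approximation; Simultaneous confidence band.

\section{Introduction}\label{intro}
Suppose that $n$ curves are recorded on a common grid $\bm t=\{t_1<\dots<t_T\}\subset[0,1]$, and that each curve comes with a covariate vector in $\R^d$. For a level $\tau\in(0,1)$, function-on-scalar quantile regression (FQR) describes such data by
\begin{align}\label{model}
Y_i(t)=X_i'\bm\beta_\tau(t)+\eta_i(t),\qquad P(\eta_i(t)\le 0\mid X_i)=\tau,\qquad i=1,\dots,n.
\end{align}
The dependence within a residual curve $\eta_i$ is left unspecified, and $T$ may be far larger than $n$.

\citet{LLM}, henceforth LLM, estimate $\bm\beta_\tau(t)$ separately at each grid point. Their central result (their Theorem 2) is a strong Gaussian approximation. It requires six model assumptions, recalled below as (A1)--(A6), a mesh tending to zero, and
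\begin{align}\label{old}
\log T\,\log n=o(n^{1/3}).
\end{align}
It states that any fixed contrast of the estimators, centered and multiplied by $\sqrt n$, is within $o_p(1)$ of a Gaussian process uniformly over the grid. The theorem gives no rate, and it leaves open how large $T$ can really be.

Two lines of research bear on these questions. The first concerns quantile processes without covariates. \citet{Kiefer} found the exact order of the Bahadur remainder of one sample quantile. \citet{KZ} proved central limit theorems for pointwise quantiles of curves, and \citet{KM} obtained strong approximations when the curves are fractional Brownian motions. \citet{AB} and \citet{AC} studied directional quantiles, the latter with exact constants. The rates in these papers rely on regularity of the events $\{\eta(t)\le y\}$ jointly in $t$ and $y$. LLM restrict only the crossings of the level $y=0$, and this is why $T$ matters in their model.

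The second line concerns a normalized sum of $n$ independent vectors in $\R^m$ with bounded entries. Up to logarithms, Yurinskii's coupling in the maximum norm has error $(m/\sqrt n)^{1/3}$ \citep{BCCF,CMU}; see \citet{CMU2} for higher-order versions. The Euclidean Wasserstein bounds of \citet{Zhai} and \citet{EMZ}, made sharp by \citet{FSWW}, give $m/\sqrt n$, and \citet{Ruan} studies coordinate-wise Wasserstein bounds. Under the assumptions of LLM, reducing the linear term of the estimator to $m$ locations costs about $m^{-1/2}$. Applied directly to those $m$ values, the two rates just quoted lead to errors of about $n^{-1/10}$ and $n^{-1/6}$. For probabilities of rectangles, \citet{CCKK} recently obtained sharp bounds, which vanish when $\log m=o(n^{1/3})$ in general and when $\log m=o(n^{1/2})$ for bounded Gaussian width. The same two thresholds appear below. Their bounds concern linear statistics, however, and do not couple the whole vector.

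This paper makes three contributions. First, under (A1)--(A6) we prove that the error in the Gaussian approximation of LLM is of order
\begin{align}\label{eps}
\varepsilon_n\coloneqq\Big(\frac{\log^2T}{n}\Big)^{1/4},
\end{align}
with no condition on the mesh. Thus \eqref{old} can be replaced by $\log T=o(n^{1/2})$. The proof uses a coupling with error $\sqrt{m\log(2m)/n}$, which we have not found in the published literature. Second, we prove a matching lower bound for every sequence of grids and against all Gaussian vectors, so that the rate and the threshold are both exact. Third, we replace (A4)--(A6) by a weaker two-point condition that admits Ornstein--Uhlenbeck and discontinuous residuals, and we justify the weighted bootstrap band in this setting.

Section \ref{bahadur} treats the Bahadur representation. Section \ref{gaussian} contains the Gaussian approximation and the lower bounds, Section \ref{interp} covers interpolation and confidence bands, and Section \ref{disc} describes what remains open. The lemmas and all proofs are in the supplement that follows.

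\textbf{Model and Notation.} The pairs $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, $d$ and $\tau$ are fixed, and $T\ge2$. The grid may depend on $n$. So may the law of $(X,Y)$, provided that the constants in the assumptions do not. Positive constants $c,C$ depend only on those constants, $d$ and $\tau$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the maximum norm. With $\rho_\tau(u)=u(\tau-\one\{u\le0\})$, let
\[
\hat{\bm\beta}_\tau(t)\in\argmin_{\bm\beta\in\R^d}\sum_{i=1}^n\rho_\tau(Y_i(t)-X_i'\bm\beta)
\]
be any measurable minimizer. For a fixed unit vector $\bm a$, put $\mu(t)=\bm a'\bm\beta_\tau(t)$ and $\hat\mu_n(t)=\bm a'\hat{\bm\beta}_\tau(t)$. For two random vectors, or their laws, $\W(U,V)$ is the minimum of $\E\|U-V\|_\infty$ over all couplings.

\section{Rates in the Uniform Bahadur Representation}\label{bahadur}
Let $f_t(\cdot|x)$ be the density of $\eta(t)$ given $X=x$. The following conditions are in force throughout. They are those of LLM, with a Lipschitz bound in place of a bounded derivative.
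\begin{itemize}
\item[(A1)] $\|X\|\le\xi$, and the eigenvalues of $\E[XX']$ are at least $1/M$.
\item[(A2)] For all $t$ and $x$, the function $f_t(\cdot|x)$ is bounded by $\overline f$ and is Lipschitz with constant $\overline{f'}$.
\item[(A3)] For all $t$ and $x$, $f_t(0|x)\ge f_{\min}>0$.
\end{itemize}
The eigenvalues of $J(t)\coloneqq\E[XX'f_t(0|X)]$ are then at least $\lambda_0\coloneqq f_{\min}/M$. For their Gaussian approximation, LLM add three conditions.
\begin{itemize}
\item[(A4)] $\bm\beta_\tau$ has a bounded derivative.
\item[(A5)] The conditional density of $Y(t)$ given $X$ has a uniformly bounded derivative in $t$.
\item[(A6)] Given $X=x$, the paths of $\eta$ are continuous, and they change sign somewhere in $[s,t]$ with probability at most $c_0|t-s|$.
\end{itemize}
We use the following condition instead, with some $\gamma\in(0,1]$.
\begin{itemize}
\item[(B$_\gamma$)] For all $s,t$ and $x$,
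\[
P\big(\one\{\eta(t)\le0\}\ne\one\{\eta(s)\le0\}\mid X=x\big)\le c_0|t-s|^\gamma,\qquad \|J(t)-J(s)\|^2\le c_0|t-s|^\gamma .
\]
\end{itemize}

\textit{Remark 1.} Assumptions (A1)--(A6) imply (B$_1$). The first inequality follows from (A6). The second holds because (A1), (A2), (A4) and (A5) make $f_t(0|x)$ Lipschitz in $t$. Condition (B$_\gamma$) does not require continuous paths. A stationary Ornstein--Uhlenbeck residual independent of $X$ violates (A6) but satisfies (B$_{1/2}$).

Define the linear term $\mathbb S_n$ and the scaled remainder $R_n$ by
\begin{align}\label{bah}
\sqrt n\big(\hat{\bm\beta}_\tau(t)-\bm\beta_\tau(t)\big)=\mathbb S_n(t)+R_n(t),\qquad
\mathbb S_n(t)\coloneqq\frac{1}{\sqrt n}J(t)^{-1}\sum_{i=1}^nX_i\big(\tau-\one\{\eta_i(t)\le0\}\big).
\end{align}

\begin{theorem}[Order of the Bahadur Remainder]\label{thm1}
Let (A1)--(A3) hold.
\begin{itemize}
\item[(i)] If $\log T=o(n)$, then $\max_{t\in\bm t}\|R_n(t)\|=O_p\big((\log^3T/n)^{1/4}\big)$.
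\item[(ii)] If (B$_\gamma$) holds and $\log T=O(n^{1/2})$, then $\max_{t\in\bm t}\|R_n(t)\|=O_p(\varepsilon_n)$.
\end{itemize}
\end{theorem}

\textit{Remark 2.} Part (i) removes the factor $\log n$ from \eqref{old}. It uses standard tools and is close to known nonasymptotic bounds at one location \citep{PZ}. Part (ii) changes the exponent. As \citet{Kiefer} observed for sample quantiles, the remainder scales with the square root of the linear term. Under (B$_\gamma$) the maximum of the linear term stays bounded as $T$ grows, and this saves a factor $(\log T)^{1/4}$. Theorem \ref{thm3} shows that both rates are attained.

\section{Optimal Gaussian Approximation of the M-estimators}\label{gaussian}

\subsection{Upper Bound}
We begin with the coupling for vectors. It does not depend on the number of summands or on their covariance.

\begin{proposition}[Coupling in the Maximum Norm]\label{prop1}
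Let $\zeta_1,\dots,\zeta_n$ be independent centered random vectors in $\R^m$ with $\|\zeta_i\|_\infty\le b$, and let $\Sigma$ be the covariance matrix of their sum. Then
\[
\W\Big(\sum_{i=1}^n\zeta_i,\;N(0,\Sigma)\Big)\le 44\,b\sqrt{2m\log(2m)} .
\]
\end{proposition}

\textit{Remark 3.} The proof moves from the sum to the Gaussian vector along a path and bounds the speed of that path, as in \citet{LNP} and \citet{Bonis}. The new step is to give each summand its own clock. The clocks come from $D$-optimal designs \citep{KW}, and they ensure that any summand which is not yet Gaussian has small leverage relative to the Gaussian part already present. \citet{Cohen} use a related reweighting of leverages for matrix approximation.

Write $\G_n(t)\coloneqq\bm a'\mathbb S_n(t)$, and set
\begin{align}\label{nu}
m_n\coloneqq\min\big\{T,\lceil n^{1/(1+\gamma)}\rceil\big\},\qquad \nu_n\coloneqq\Big(\frac{m_n\log(2m_n)}{n}\Big)^{1/2}.
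\end{align}
If $\gamma=1$, then $m_n\le2\sqrt n$ and $\log(2m_n)\le2\log T$, so $\nu_n\le2\varepsilon_n$. The next theorem is our main result.

\begin{theorem}[Rate of the Gaussian Coupling]\label{thm2}
Let (A1)--(A3) and (B$_\gamma$) hold, and let $\log T=O(n^{1/2})$. On an extension of the probability space there is a process $\tilde G_n$ on $[0,1]$ with the following properties. Given $(X_i)_{i=1}^n$, it is centered Gaussian with continuous paths and has the conditional covariance function of $\G_n$. Moreover,
\[
\max_{t\in\bm t}\big|\sqrt n\big(\hat\mu_n(t)-\mu(t)\big)-\tilde G_n(t)\big|=O_p(\varepsilon_n+\nu_n).
\]
In particular, under (A1)--(A6) the error is $O_p(n^{-1/4}\sqrt{\log T})$, and it is $o_p(1)$ when $\log T=o(n^{1/2})$.
\end{theorem}

The process $\tilde G_n$ has the same conditional law as the one in LLM.

\subsection{Lower Bounds}
All models in the next theorem have $d=1$, $X=1$, $\bm a=1$ and $\mu\equiv0$, and their constants depend only on $\tau$. We take $\hat\mu_n(t)$ to be the usual sample quantile, that is, the $\lceil n\tau\rceil$th smallest of $Y_1(t),\dots,Y_n(t)$.

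\begin{theorem}[Lower Bounds]\label{thm3}
Fix $\tau\in(0,1)$ and a sequence of grids.
\begin{itemize}
\item[(i)] There is a sequence of models satisfying (A1)--(A6) with the following property. Let $\bm g_n$ be any Gaussian vectors in $\R^T$, with arbitrary means and covariances, coupled in any way with the data. Then neither $\|\sqrt n\,\hat\mu_n(\bm t)-\bm g_n\|_\infty$ nor $\max_{t\in\bm t}|R_n(t)|$ is $o_p(\min\{\varepsilon_n,1\})$ along any subsequence.
\item[(ii)] If $\limsup n^{-1/2}\log T=\infty$, there is a single model satisfying (A1)--(A6), not depending on $n$, in which no coupling with $\tilde G_n$ has error $o_p(1)$.
\item[(iii)] If $T\to\infty$ and $\log T=o(n)$, there are models satisfying (A1)--(A3) in which $\max_{t\in\bm t}|R_n(t)|\ge c(\log^3T/n)^{1/4}$ with probability tending to one.
\item[(iv)] If $t_l=(l-1)/(T-1)$ and $\log T=O(n^{1/2})$, there are models satisfying (A1)--(A3) and (B$_\gamma$) in which no coupling with $\tilde G_n$ has error $o_p(\varepsilon_n+\sqrt{m_n/n})$.
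\end{itemize}
\end{theorem}

\textit{Remark 4.} By Theorem \ref{thm2} and part (i), the conclusion of LLM holds for all sequences of models satisfying (A1)--(A6) if and only if $\log T=o(n^{1/2})$. In that range $\varepsilon_n$ is the exact worst-case rate. The residual curves in part (i) never change sign, so the linear term is constant in $t$. The estimator still fluctuates across the grid, by an amount proportional to the square root of the linear term. A Gaussian vector cannot imitate this, because its conditional spread is a convex function of any one of its coordinates.

\section{The Interpolation-based Estimator and Its Confidence Band}\label{interp}
In this section $t_1=0$, $t_T=1$ and $\delta_T\coloneqq\max_l(t_{l+1}-t_l)$. For a function $x$ on the grid, $x^{LI}$ denotes its linear interpolant.

\begin{theorem}[Coupling on the Whole Interval]\label{thm4}
Under (A4) and the conditions of Theorem \ref{thm2},
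\[
\sup_{t\in[0,1]}\big|\sqrt n\big(\hat\mu_n^{LI}(t)-\mu(t)\big)-\tilde G_n(t)\big|
=O_p\Big(\varepsilon_n+\nu_n+\sqrt{\delta_T^\gamma\log(2/\delta_T)}+\sqrt n\,\delta_T\Big).
\]
If $\gamma=1$ and $\delta_T=O(n^{-3/4})$, the right side is $O_p(\varepsilon_n)$.
\end{theorem}

For inference we use the weighted bootstrap, as do LLM and \citet{BCCF}. Let $\omega_1,\dots,\omega_n$ be i.i.d.\ weights, independent of the data, with mean one and variance one, taking values in a fixed compact subset of $(0,\infty)$. One choice is $\omega_i=1/2$ with probability $4/5$ and $\omega_i=3$ otherwise. Let $\hat\mu_n^b$ be the estimator computed from $(\omega_iX_i,\omega_iY_i)_{i=1}^n$. Put
\[
\sigma^2(t)\coloneqq\tau(1-\tau)\,\bm a'J(t)^{-1}\E[XX']J(t)^{-1}\bm a ,
\]
and let $\hat\sigma_n$ be any estimator with $\sup_t|\hat\sigma_n(t)-\sigma(t)|=o_p(1)$. Under (A1)--(A5), Lemma 10 of LLM shows that the interpolated Powell estimator qualifies if $\delta_T\to0$ and its bandwidth satisfies $h_n\to0$ and $\log T\log n=o(nh_n)$. Let $C_n^b(\alpha)$ be the $(1-\alpha)$-quantile, given the data, of
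\[
M_n^b\coloneqq\sup_{t\in[0,1]}\sqrt n\,\big|(\hat\mu_n^b-\hat\mu_n)^{LI}(t)\big|\big/\hat\sigma_n(t).
\]

\begin{theorem}[Validity of the Bootstrap Band]\label{thm5}
Let (A1)--(A4) and (B$_\gamma$) hold, with $\delta_T=o(n^{-1/2})$ and $\log T=o(n^{1/2})$. For every $\alpha\in(0,1)$,
\[
P\Big(|\hat\mu_n^{LI}(t)-\mu(t)|\le n^{-1/2}C_n^b(\alpha)\hat\sigma_n(t)\ \text{ for all }t\in[0,1]\Big)\to1-\alpha .
\]
\end{theorem}

\section{Discussion}\label{disc}
Under the assumptions of LLM, pointwise quantile regression estimators are jointly Gaussian up to an error of exact worst-case order $n^{-1/4}\sqrt{\log T}$. The limit on $T$ arises because a condition on zero crossings says nothing about how the residuals move while they keep their sign. Particular models with smoother residuals may allow larger grids.

Some gaps remain. For $\gamma<1$, which lies outside the assumptions of LLM, our upper and lower bounds can differ by a factor $\sqrt{\log n}$. At the boundary $\log T\asymp n^{1/2}$, our counterexample changes with $n$. Finally, Theorem \ref{thm5} uses weights bounded away from zero and infinity, while LLM also allow exponential weights, and we do not claim that its growth condition is necessary.

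\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

Section \ref{lemmas} states five lemmas. Section \ref{pfthm} derives the theorems from them, and Section \ref{pflem} proves Proposition \ref{prop1} and the lemmas.

\section{Statement of Lemmas}\label{lemmas}

\begin{lemma}\label{lem1}
Under (A1)--(A3) there are constants $c,C$ such that, for every $t$, $1\le K\le c\sqrt n$ and $1\le u\le cK\sqrt n$,
\[
P\Big(\|\mathbb S_n(t)\|\le K,\ \ \|R_n(t)\|>C\big\{(Ku)^{1/2}n^{-1/4}+K^2n^{-1/2}\big\}\Big)\le e^{-u}.
\]
\end{lemma}

Below, the $e_i$ are uniform random signs and the $g_i$ are standard normal variables, independent of each other and of everything else. In dimension $m$ we put $\kappa\coloneqq\sqrt{2\log(2m)}$. The usual bound for a maximum of sub-Gaussian variables gives, for fixed $y_i\in\R^m$,
\begin{align}\label{type}
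\max\Big\{\E\Big\|\sum_ie_iy_i\Big\|_\infty,\ \E\Big\|\sum_ig_iy_i\Big\|_\infty\Big\}\le\kappa\Big(\sum_i\|y_i\|_\infty^2\Big)^{1/2}.
\end{align}

\begin{lemma}\label{lem2}
If $x_1,\dots,x_n\in\R^m$ are fixed and $\|x_i\|_\infty\le b$, then $\W(\sum_ie_ix_i,\sum_ig_ix_i)\le20\kappa b\sqrt m$.
\end{lemma}

\begin{lemma}\label{lem3}
Let $y_1,\dots,y_n$ be independent random vectors in $\R^m$ with $\|y_i\|_\infty\le b$. Put $\hat\Sigma=\sum_iy_iy_i'$ and $\Sigma=\E\hat\Sigma$. Then $\E\,\W(N(0,\hat\Sigma),N(0,\Sigma))\le2\kappa b\sqrt m$.
\end{lemma}

\begin{lemma}\label{lem4}
Let $V_1,\dots,V_n$ be independent centered processes on $[0,1]$ with $|V_i(t)|\le b$ and $\E(V_i(t)-V_i(s))^2\le b^2|t-s|^\gamma$. Let $\mathbb V=n^{-1/2}\sum_iV_i$, and let $G$ be a centered Gaussian process with the same covariance. The following statements hold with $C$ depending only on $b$ and $\gamma$.
\begin{itemize}
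\item[(a)] $G$ has a continuous version, $\E\sup_t|G(t)|\le C$, and $\E\sup_{|t-s|\le h}|G(t)-G(s)|\le C\sqrt{h^\gamma\log(2/h)}$ for $0<h\le1$.
\item[(b)] There is a map $\pi:\bm t\to\bm t$ with at most $m_n$ values, determined by $\bm t$, $n$ and $\gamma$, such that $\E\max_{t\in\bm t}|\mathbb V(t)-\mathbb V(\pi t)|\le C(\nu_n+\varepsilon_n^2)$. The same bound holds for $G$.
\item[(c)] $\W(\mathbb V(\bm t),G(\bm t))\le C(\nu_n+\varepsilon_n^2)$, and $\E\max_{t\in\bm t}|\mathbb V(t)|\le C(1+\varepsilon_n^2)$.
\end{itemize}
\end{lemma}

The last lemma concerns the model behind the lower bounds. Let $\Phi$ be the standard normal distribution function, $Q(u)=\Phi^{-1}(u)-\Phi^{-1}(\tau)$ and $f_0=1/Q'(\tau)$. Let $\Xi(t_1),\dots,\Xi(t_T)$ be independent standard normal variables. On $[t_l,t_{l+1}]$ set
\[
\Xi(t)=\Xi(t_l)\cos\phi+\Xi(t_{l+1})\sin\phi,\qquad\phi=\frac\pi2\cdot\frac{t-t_l}{t_{l+1}-t_l},
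\]
and extend $\Xi$ by constants outside $[t_1,t_T]$. The process $U(t)=\Phi(\Xi(t))$ is continuous, has uniform marginals, and is independent across grid points. With an independent $B\sim\mathrm{Bernoulli}(\tau)$, the \emph{constant-sign model} is
\begin{align}\label{csm}
Y(t)=\eta(t)=\begin{cases}Q(\tau U(t)),&B=1,\\ Q(\tau+(1-\tau)U(t)),&B=0.\end{cases}
\end{align}
Every $\eta(t)$ has the law $N(-\Phi^{-1}(\tau),1)$, and the paths are continuous and never vanish. Hence (A1)--(A6) hold. Put $D=\lceil n\tau\rceil-\sum_iB_i$ and $\osc(x)=\max_lx_l-\min_lx_l$.

\begin{lemma}\label{lem5}
In model \eqref{csm}, condition on a sequence of values of $D$ with $D\to\infty$, $D=o(n)$ and $\log T=o(D)$. Let $\Delta_n=f_0\,n\osc(\hat\mu_n(\bm t))/\sqrt{D\log T}$. There are absolute constants $0<c_*<C_*$ such that $\liminf P(c_*\le\Delta_n\le C_*\mid D)\ge0.9$. If $T\to\infty$, then $\Delta_n\to2\sqrt2$ in conditional probability.
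\end{lemma}

\section{Proofs of Theorems}\label{pfthm}
We have $\G_n=n^{-1/2}\sum_iV_i$, where
\begin{align}\label{Vi}
V_i(t)=\bm a'J(t)^{-1}X_i\big(\tau-\one\{\eta_i(t)\le0\}\big).
\end{align}
Here $\E[V_i(t)\mid X_i]=0$, $|V_i(t)|\le\xi/\lambda_0$ and $\|J(t)^{-1}-J(s)^{-1}\|\le\lambda_0^{-2}\|J(t)-J(s)\|$. Under (B$_\gamma$), Lemma \ref{lem4} therefore applies to \eqref{Vi} with a fixed $b$, both unconditionally and given $(X_i)_{i=1}^n$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $u=A\log T$ with a large constant $A$. The probabilities in Lemma \ref{lem1} then sum over the grid to at most $T^{1-A}\le2^{1-A}$.

(i) Hoeffding's inequality gives $\max_{\bm t}\|\mathbb S_n\|=O_p(\sqrt{\log T})$, so we take $K=A\sqrt{\log T}$. Since $\log T=o(n)$, the conditions of Lemma \ref{lem1} hold for large $n$. The resulting bound on $\|R_n(t)\|$ is at most $CA^2(\log^3T/n)^{1/4}$.

(ii) Lemma \ref{lem4}(c), with $\bm a$ running over the coordinate vectors, gives $\max_{\bm t}\|\mathbb S_n\|=O_p(1)$. Choose a constant $K$ so large that $P(\max_{\bm t}\|\mathbb S_n\|>K)\le1/A$ and $A\log T\le cK\sqrt n$. The bound in Lemma \ref{lem1} is then $O(\varepsilon_n)$.
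\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply Lemma \ref{lem4}(c) given $(X_i)_{i=1}^n$. Optimal couplings can be chosen measurably in the covariates \citep[Corollary 5.22]{Villani}. Draw $\tilde G_n(\bm t)$ from this coupling, given the covariates and $\G_n(\bm t)$. Then draw the rest of the path from its conditional law in $C[0,1]$. We obtain
\[
\E\max_{t\in\bm t}|\G_n(t)-\tilde G_n(t)|\le C(\nu_n+\varepsilon_n^2).
\]
Since $\varepsilon_n=O(1)$, the claim follows from \eqref{bah} and Theorem \ref{thm1}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $\bm E_n=\sqrt n\,\hat\mu_n(\bm t)$ and $Z_n=D/\sqrt n$. In model \eqref{csm}, $\G_n$ is constant in $t$ and equals $Z_n/f_0+O(n^{-1/2})$. The central limit theorem and Lemma \ref{lem1} give
\begin{align}\label{basic}
Z_n\rightsquigarrow N(0,\tau(1-\tau)),\qquad f_0E_{n,1}=Z_n+o_p(1),\qquad\osc(\bm E_n)\le2\max_{t\in\bm t}|R_n(t)| .
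\end{align}

\textit{Part (i).} We use model \eqref{csm} and work along an arbitrary subsequence. By passing to a further subsequence, we may assume that $\varepsilon_n\to0$ or that $\varepsilon_n$ is bounded away from zero.

Suppose first that $\varepsilon_n\to0$. Define the seminorm $[x]=\osc(x)/\varepsilon_n$, so that $[\bm E_n]=Z_n^{1/2}\Delta_n/f_0$ when $D>0$. For fixed $z>0$, Lemma \ref{lem5} applies to every sequence of values $D\in[z\sqrt n,2z\sqrt n]$. With $c_1=c_*/f_0$ and $C_1=\sqrt2C_*/f_0$, it yields
\begin{align}\label{sqrtlaw}
\liminf_nP\big(c_1\sqrt z\le[\bm E_n]\le C_1\sqrt z\ \big|\ z\le Z_n\le2z\big)\ge0.9\qquad\text{for every }z>0 .
\end{align}
The conditioning event has positive limiting probability, so \eqref{basic} proves the assertion about $R_n$.

Assume now that $\|\bm E_n-\bm g_n\|_\infty=o_p(\varepsilon_n)$, and put $\tilde Z_n=f_0g_{n,1}$. Then $\tilde Z_n=Z_n+o_p(1)$ and $[\bm g_n]=[\bm E_n]+o_p(1)$. The limit law of $Z_n$ is continuous, so \eqref{sqrtlaw} also holds for $(\bm g_n,\tilde Z_n)$, with constants $c_1/2$ and $2C_1$. Because $\bm g_n$ is Gaussian, we can write $\bm g_n=\bm g_n^\perp+\tilde Z_nv_n$, where $v_n$ is nonrandom and $\bm g_n^\perp$ is independent of $\tilde Z_n$. The random function $\varphi(y)=[\bm g_n^\perp+yv_n]$ is nonnegative and convex.

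Fix $\delta\in(0,1/2)$ and let $(z_1,z_2,z_3)=(\delta,1,1/\delta)$. Independently of $\bm g_n^\perp$, draw $y_k$ from the law of $\tilde Z_n$ conditioned on $[z_k,2z_k]$. Then $\varphi(y_k)$ has the law of $[\bm g_n]$ given $\tilde Z_n\in[z_k,2z_k]$. With probability at least $0.7-o(1)$, we therefore have all three inequalities
\[
\varphi(y_1)\le2C_1\sqrt\delta,\qquad\varphi(y_2)\ge c_1/2,\qquad\varphi(y_3)\le2C_1/\sqrt\delta .
\]
Now $y_2=(1-\lambda)y_1+\lambda y_3$ with $0\le\lambda\le y_2/y_3\le2\delta$. Convexity gives $c_1/2\le6C_1\sqrt\delta$, which is false for small $\delta$.

Suppose next that $\varepsilon_n$ is bounded away from zero and that one of the two errors is $o_p(1)$. Then it is $o_p(a_n)$ for some $a_n\to0$ with $a_n\ge n^{-1/8}$. Keep only $T'=\lceil\exp(a_n^2\sqrt n)\rceil$ grid points; for large $n$ we have $T'\le T$. The data at these points follow \eqref{csm} with $T'$ in place of $T$, and $(\log^2T'/n)^{1/4}\sim a_n$. This contradicts the first case.

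\textit{Part (ii).} Choose increasing sample sizes $n_j\ge16^j$ at which $\log T\ge j^2\sqrt{n_j}$. Give each curve a label $I$, independent of $B$, with $P(I=j)=2^{-j}$ for $j\ge1$. Given $I=j$, use in \eqref{csm} the process $U$ built for the grid of sample size $n_j$. This is a single model. It satisfies (A1)--(A6) and \eqref{basic}, and its $\tilde G_n$ is constant in $t$.

Let $n=n_j$ with $j$ large, and condition on all $(B_i,I_i)$. With probability bounded away from zero, $\sqrt n/2\le D\le\sqrt n$ and at least $(1-\tau)2^{-j-1}n$ curves have $B_i=0$ and $I_i=j$. Divide these curves into $D$ groups of size at least $c2^{-j}\sqrt n$. At a given grid point, a given group contains a curve with $U_i(t_l)\le1/(j\sqrt n)$ with probability at least $c2^{-j}/j\ge e^{-j}$. Hence all $D$ groups do so with probability at least $e^{-j\sqrt n}$.

These events are independent across grid points, and $Te^{-j\sqrt n}\to\infty$. One of them therefore occurs with conditional probability tending to one. At that grid point $\hat\mu_n(t_l)$ is the $D$th smallest positive residual, so $E_{n,l}\le C/j$. On the other hand, $E_{n,1}\ge1/(2f_0)+o_p(1)$ by \eqref{basic}. Thus $\osc(\bm E_n)\ge1/(4f_0)$ with probability bounded away from zero, and $\bm E_n$ is not within $o_p(1)$ of a vector with equal entries.

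\textit{Part (iii).} Partition $[0,1]$ into $\lfloor\sqrt T\rfloor$ intervals, each containing at least $\lfloor\sqrt T\rfloor$ grid points. Use an independent copy of \eqref{csm} on each interval. The values of $D$ on the intervals are i.i.d. By the binomial tail estimate \eqref{md} below, the largest is $(1+o_p(1))\sqrt{\tau(1-\tau)n\log T}$. Condition on these values and apply Lemma \ref{lem5} on an interval with the largest $D$. With probability tending to one, the oscillation of $\sqrt n\,\hat\mu_n$ over its grid points is at least $c\sqrt{D\log T/n}\ge c(\log^3T/n)^{1/4}$. Since $\G_n$ is constant on that interval, the claim follows.

\textit{Part (iv).} If $\sqrt{m_n/n}=O(\varepsilon_n)$ along a subsequence, part (i) applies. Otherwise $\varepsilon_n=o(\sqrt{m_n/n})$, and by Theorem \ref{thm1}(ii) it suffices to bound $\max_{\bm t}|\G_n-\tilde G_n|$ from below. We combine the lattice argument of \citet{Zhai} with the Hadamard example from discrepancy theory \citep{Spencer}.

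Let $q$ be the power of two in $(m_n/2,m_n]$, and choose grid points $\bm s=(s_1,\dots,s_q)$ with consecutive gaps at least $1/(2q)$. Let $h_1,\dots,h_q\in\{-1,1\}^q$ be orthogonal, with $h_1=(1,\dots,1)'$. Put $p=\tau(1-\tau)q^{-\gamma}$ and define a $\{0,1\}$-valued process $B(\cdot)$ as follows. With probability $p$, let $B(\bm s)=(h_1\pm h_k)/2$, where the sign and $k\in\{2,\dots,q\}$ are uniform and independent. With probability $\tau-p/2$ let $B(\bm s)=h_1$, and otherwise let $B(\bm s)=0$. Between consecutive points of $\bm s$, switch from the left value to the right value at an independent uniform point. Extend $B$ by constants outside $[s_1,s_q]$.

Then $P(B(t)=1)=\tau$ for every $t$, and
\[
P(B(t)\ne B(s))\le p\min\{1,2q|t-s|\}\le|t-s|^\gamma .
\]
Define $\eta$ by \eqref{csm} with $B(t)$ in place of $B$. This model satisfies (A1)--(A3) and (B$_\gamma$).

Let $\varrho=q/(2f_0\sqrt n)$. For $k\ge2$, the variable $h_k'\G_n(\bm s)/\varrho$ takes integer values. Its variance $np/(q-1)$ is bounded away from zero, since $q^{1+\gamma}\le4n$. The normal variable $h_k'\tilde G_n(\bm s)/\varrho$ has the same variance, so its distance $d_k\in[0,1/2]$ from the integers satisfies $\E d_k^2\ge c$. As the $d_k$ are bounded, $\sum_{k\ge2}d_k^2\ge cq$ with probability at least $c$. On this event $v=\G_n(\bm s)-\tilde G_n(\bm s)$ satisfies
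\[
\|v\|_\infty^2\ge\frac{\|v\|^2}{q}=\frac1{q^2}\sum_{k=1}^q(h_k'v)^2\ge\frac{1}{4f_0^2n}\sum_{k\ge2}d_k^2\ge\frac{c\,m_n}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
The process to be bounded equals
\[
\big(\sqrt n(\hat\mu_n-\mu)-\tilde G_n\big)^{LI}+\big(\tilde G_n^{LI}-\tilde G_n\big)+\sqrt n\big(\mu^{LI}-\mu\big).
\]
The three terms are controlled by Theorem \ref{thm2}, Lemma \ref{lem4}(a) and (A4), respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Given $\omega X$, the residual $\omega\eta(t)$ has density $\E[\omega^{-1}f_t(y/\omega|X)\mid\omega X]$ at $y$, and it has the sign of $\eta(t)$. The weighted data therefore satisfy \eqref{model}, (A1)--(A3) and (B$_\gamma$), with the same $\bm\beta_\tau$ and $J$. Applying Theorem \ref{thm1}(ii) to both samples gives
\[
\max_{t\in\bm t}\big|\sqrt n(\hat\mu_n^b-\hat\mu_n)(t)-\G_n^b(t)\big|=o_p(1),\qquad\G_n^b\coloneqq n^{-1/2}\sum_i(\omega_i-1)V_i .
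\]
Lemma \ref{lem4} applies unconditionally to $\G_n$ and $\G_n^b$, with the same map $\pi$ and the same Gaussian process $G$. The variance of $G(t)$ is $\sigma^2(t)$, which is continuous and bounded away from zero.

Let $\mathcal N=\pi(\bm t)$. For $x\in\R^{\mathcal N}$ put $\Gamma(x)=\sup_t|(x\circ\pi)^{LI}(t)|/\sigma(t)$; this function is $C$-Lipschitz in the maximum norm. Let $M_n=\sup_t\sqrt n|\hat\mu_n^{LI}-\mu|/\hat\sigma_n$ and $M_n^G=\sup_t|G|/\sigma$. Theorem \ref{thm1}(ii), Lemma \ref{lem4}, (A4) and the consistency of $\hat\sigma_n$ give
\[
M_n=\Gamma(\G_n(\mathcal N))+o_p(1),\qquad M_n^b=\Gamma(\G_n^b(\mathcal N))+o_p(1),\qquad M_n^G=\Gamma(G(\mathcal N))+o_p(1).
\]
By Proposition \ref{prop1}, $\W(\G_n(\mathcal N),G(\mathcal N))\le C\nu_n\to0$. Next apply Proposition \ref{prop1} given the data, followed by Lemma \ref{lem3} with $y_i=V_i(\mathcal N)/\sqrt n$. This shows that the expected $\W$-distance between the conditional law of $\G_n^b(\mathcal N)$ and the law of $G(\mathcal N)$ is also at most $C\nu_n$.

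Let $F_n$ be the distribution function of $M_n^G$. We have shown that the law of $M_n$ and the conditional law of $M_n^b$ approach $F_n$ in the L\'evy metric, the latter in probability. Since $G/\sigma$ has unit variance, \citet[Corollary 2.1]{CCK} gives
\[
\sup_xP(|M_n^G-x|\le h)\le4h(1+\E M_n^G)\le Ch .
\]
Both approximations thus hold in the Kolmogorov metric. It follows that $F_n(M_n)$ converges in law to the uniform distribution and that $F_n(C_n^b(\alpha))\to1-\alpha$ in probability. Hence $P(M_n\le C_n^b(\alpha))\to1-\alpha$.
\end{proof}

\section{Proofs of the Proposition and Lemmas}\label{pflem}
Proposition \ref{prop1} rests on Lemmas \ref{lem2} and \ref{lem3}. Among the lemmas, only Lemma \ref{lem4} uses the proposition.

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $S_0=\sum_i\zeta_i$, and let $(\zeta_i^*)$ be an independent copy of $(\zeta_i)$. Put $x_i=(\zeta_i-\zeta_i^*)/2$ and $S_1=\sum_i(\zeta_i+\zeta_i^*)/2$. Then $S_1+\sum_ie_ix_i$ has the law of $S_0$. Also $\|x_i\|_\infty\le b$ and $\E\sum_ix_ix_i'=\Sigma/2$.

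Condition on all $\zeta_i$ and $\zeta_i^*$. By Lemmas \ref{lem2} and \ref{lem3}, the expected $\W$-distance from the conditional law of $\sum_ie_ix_i$ to the fixed law $N(0,\Sigma/2)$ is at most $22\kappa b\sqrt m$. Therefore
\[
\W(S_0,S_1+G_1)\le22\kappa b\sqrt m,\qquad G_1\sim N(0,\Sigma/2)\text{ independent of }S_1 .
\]
Now $S_1$ is a sum of $2n$ independent centered vectors bounded by $b/2$, and its covariance is $\Sigma/2$. The last bound does not involve the number of summands, so we can iterate it. Adding an independent vector to both arguments does not increase $\W$. After $k$ steps,
\[
\W(S_0,S_k+G_1+\dots+G_k)\le22\kappa b\sqrt m\sum_{j=0}^{k-1}2^{-j}\le44\kappa b\sqrt m ,
\]
where the terms are independent, $G_j\sim N(0,2^{-j}\Sigma)$, and $S_k$ is centered with covariance $2^{-k}\Sigma$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
We omit $t$. The vector $\Psi(\delta)=n^{-1}\sum_iX_i(\one\{\eta_i\le X_i'\delta\}-\tau)$ is a subgradient of the convex function $L(\delta)=n^{-1}\sum_i\rho_\tau(\eta_i-X_i'\delta)$. Put $r=2K/\sqrt n$ and
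\[
\Omega=\sup_{\|\delta\|\le r}\|\Psi(\delta)-\Psi(0)-J\delta\| .
\]
By (A1) and (A2), $\|\E[\Psi(\delta)-\Psi(0)]-J\delta\|\le Cr^2$ for $\|\delta\|\le r$.

For each coordinate $j$, the functions $x_j(\one\{\eta\le x'\delta\}-\one\{\eta\le0\})$ with $\|\delta\|\le r$ form a VC-subgraph class whose index depends only on $d$. Its envelope $\xi\one\{|\eta|\le\xi r\}$ has second moment at most $Cr$. By \citet[Theorems 2.6.7 and 2.14.1]{VW}, the supremum of the centered empirical means over this class has expectation at most $C\sqrt{r/n}$. Talagrand's inequality \citep{Massart} then gives, with probability at least $1-e^{-u}$,
\[
\Omega\le C\big(\sqrt{ru/n}+u/n+r^2\big).
\]
If $c\le1$, then $u/n\le r$. On this event we thus have $\Omega<\lambda_0s$, where $s=C'\{(Ku)^{1/2}n^{-3/4}+K^2/n\}$ and $C'$ does not depend on $c$. Moreover $s\le C'(\sqrt c+c)K/\sqrt n\le r/2$ if $c$ is small.

Suppose also that $\|\mathbb S_n\|\le K$, and put $\delta_0=\mathbb S_n/\sqrt n=-J^{-1}\Psi(0)$. For every unit vector $v$ we have $\|\delta_0+sv\|\le r$, so $v'\Psi(\delta_0+sv)\ge\lambda_0s-\Omega>0$. The subgradient inequality gives $L(\delta_0+s'v)>L(\delta_0+sv)$ for all $s'>s$. Every minimizer of $L$ is therefore within $s$ of $\delta_0$, which means that $\|R_n\|\le\sqrt n\,s$.
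\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
We may assume that $b=1$ and that no $x_i$ is zero. Let $r\le m$ be the dimension of the span of the $x_i$. Inverses, determinants and densities are taken on this span. For $\theta\in[0,1]^n$ put
\[
\Lambda(\theta)=\sum_i\theta_ix_ix_i',\qquad\ell_i(\theta)=x_i'\Lambda(\theta)^{-1}x_i .
\]
Where $\Lambda(\theta)$ is invertible, $\sum_i\theta_i\ell_i(\theta)=r$, and each $\ell_i$ is nonincreasing in every coordinate of $\theta$.

\textit{Step 1: the clocks.} For $k\ge0$, let $\theta^{(k)}$ maximize $\log\det\Lambda(\theta)-2^{-k}\sum_i\theta_i$ over $[0,1]^n$. A maximizer exists, and $\Lambda(\theta^{(k)})$ is invertible. The $i$th partial derivative of the objective is $\ell_i-2^{-k}$. Hence
\begin{align}\label{kkt}
\theta_i^{(k)}<1\ \Rightarrow\ \ell_i(\theta^{(k)})\le2^{-k},\qquad\quad\theta_i^{(k)}>0\ \Rightarrow\ \ell_i(\theta^{(k)})\ge2^{-k}.
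\end{align}
The second implication gives $\sum_i\theta_i^{(k)}\le2^kr$. The first gives $\theta_i^{(k)}=1$ for large $k$, because $\ell_i(\theta^{(k)})\ge\ell_i(1,\dots,1)>0$. Define
\[
w_i=\sum_{k\ge0}4^{-k}\theta_i^{(k)}>0,\qquad\theta_i(s)=\min\{1,sw_i\},\qquad A(s)=\{i:sw_i<1\},\qquad s\ge1 .
\]
Then $\sum_i\theta_i(1)\le2r$. If $4^k\le s<4^{k+1}$, then $\theta(s)\ge\theta^{(k)}$ coordinatewise. Every $i\in A(s)$ therefore has $\theta_i^{(k)}<1$, and \eqref{kkt} gives $\ell_i(\theta(s))\le2^{-k}\le\min\{1,2s^{-1/2}\}$. From now on we suppress the argument $s$. We have shown that
\begin{align}\label{lev}
\ell_i\le1\quad(i\in A),\qquad\quad\chi^2\coloneqq\sum_{i\in A}\theta_i\ell_i^2\le2rs^{-1/2}.
\end{align}

\textit{Step 2: the path.} Put
\[
c_i=\sqrt{1-\theta_i},\qquad Z=\sum_i\sqrt{\theta_i}\,g_ix_i\sim N(0,\Lambda),\qquad U_s=\sum_ic_ie_ix_i+Z .
\]
For $s\ge1/\min_iw_i$ we have $U_s=\sum_ig_ix_i$. Since $(1-c_i)^2\le\theta_i$, inequality \eqref{type} gives
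\begin{align}\label{start}
\E\Big\|U_1-\sum_ie_ix_i\Big\|_\infty\le2\kappa\sqrt{2r}.
\end{align}
Let $f:\R^m\to\R$ be continuously differentiable and $1$-Lipschitz in the maximum norm. The function $s\mapsto\E f(U_s)$ is continuous. Outside the finite set $\{1/w_i\}$, its derivative is
\[
\frac{d}{ds}\E f(U_s)=\frac1{2s}\sum_{i\in A}\theta_i\,\E\Big[\Big(\frac{g_i}{\sqrt{\theta_i}}-\frac{e_i}{c_i}\Big)x_i'\nabla f(U_s)\Big].
\]
Let $z_i=x_i'\Lambda^{-1}Z\sim N(0,\ell_i)$ and $e=(e_1,\dots,e_n)$. Gaussian regression gives $\E[g_i\mid Z,e]=\sqrt{\theta_i}\,z_i$. Given $(e_j)_{j\ne i}$ and $y=c_ie_ix_i+Z$, the probability of each value of $e_i$ is proportional to $\exp(e_ic_ix_i'\Lambda^{-1}y)$. Thus
\[
\E[e_i\mid U_s,(e_j)_{j\ne i}]=\tanh u_i,\qquad u_i\coloneqq c_iz_i+c_i^2\ell_ie_i .
\]
The vector $U_s$ is measurable with respect to each of these two sets of conditioning variables. Consequently
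\begin{align}\label{speed}
\Big|\frac d{ds}\E f(U_s)\Big|=\frac{|\E[F'\nabla f(U_s)]|}{2s}\le\frac{\E\|F\|_\infty}{2s},\qquad
F\coloneqq\sum_{i\in A}\theta_i\big(z_i-c_i^{-1}\tanh u_i\big)x_i .
\end{align}

\textit{Step 3: the speed.} The variable $z_i$ is symmetric, and $\tanh$ is odd and $1$-Lipschitz. Hence $\E[F\mid e]=\sum_{i\in A}\theta_iq_ie_ix_i$ with nonrandom numbers $|q_i|\le\ell_i$. By \eqref{type},
\[
\E\|\E[F\mid e]\|_\infty\le\kappa\chi .
\]

For the remaining part we use the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier}. If $H$ is a smooth Lipschitz map from $\R^n$ to a normed space, and $g,\tilde g$ are independent standard Gaussian vectors, it states that
\[
\E\|H(g)-\E H(g)\|\le\frac\pi2\,\E\|\partial_{\tilde g}H(g)\| .
\]
We apply it to $F$ as a function of $g$, with $e$ fixed. Define $\tilde Z$ and $\tilde z_i$ from $\tilde g$ in the same way as $Z$ and $z_i$. Since $1-\tanh'=\tanh^2$,
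\[
\partial_{\tilde g}F=\sum_{i\in A}\theta_i\tanh^2(u_i)\,\tilde z_ix_i
=\E\Big[\sum_{i\in A}\sqrt{\theta_i}\tanh^2(u_i)\,\tilde g_ix_i\ \Big|\ \tilde Z,g,e\Big].
\]
By \eqref{lev}, $\E\tanh^4u_i\le\E u_i^4\le3\ell_i^2+6\ell_i^3+\ell_i^4\le10\ell_i^2$ for $i\in A$. Jensen's inequality and \eqref{type}, applied given $(g,e)$, show that $\E\|\partial_{\tilde g}F\|_\infty\le\sqrt{10}\,\kappa\chi$. Altogether,
\[
\E\|F\|_\infty\le\Big(1+\frac\pi2\sqrt{10}\Big)\kappa\chi\le6\kappa\sqrt{2r}\,s^{-1/4}.
\]
Integrating \eqref{speed} and adding \eqref{start}, we get
\[
\Big|\E f\Big(\sum_ie_ix_i\Big)-\E f\Big(\sum_ig_ix_i\Big)\Big|\le\kappa\sqrt{2r}\Big(2+3\int_1^\infty s^{-5/4}ds\Big)=14\kappa\sqrt{2r}\le20\kappa\sqrt m .
\]
Mollification extends this bound to all $1$-Lipschitz $f$, and Kantorovich--Rubinstein duality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
We compare matrix square roots, an idea also used by \citet{EMZ}. Almost surely all $y_i$ lie in the range of $\Sigma$, and we work on that subspace. Let $g$ be an independent standard Gaussian vector there, and put $A=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Given the $y_i$, the vectors $\Sigma^{1/2}A^{1/2}g$ and $\Sigma^{1/2}g$ have the two laws in question. Their difference has covariance
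\[
\Sigma^{1/2}(A^{1/2}-I)^2\Sigma^{1/2}\preceq\Sigma^{1/2}(A-I)^2\Sigma^{1/2},
\]
and the right side is the covariance of $(\hat\Sigma-\Sigma)\Sigma^{-1/2}g$. By Jensen's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance. Symmetrization given $g$, followed by \eqref{type}, bounds the expected distance by
\[
\E\|(\hat\Sigma-\Sigma)\Sigma^{-1/2}g\|_\infty\le2\,\E\Big\|\sum_ie_i(y_i'\Sigma^{-1/2}g)\,y_i\Big\|_\infty
\le2\kappa b\Big(\sum_i\E[y_i'\Sigma^{-1}y_i]\Big)^{1/2}\le2\kappa b\sqrt m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
(a) We have $\E G(0)^2\le b^2$ and $\E(G(t)-G(s))^2\le b^2|t-s|^\gamma$. The claims follow from Dudley's entropy bound \citep[Corollary 2.2.8]{VW}.

(b) Consider any $N$ pairs $(s,t)$ with $|t-s|\le h$. Bernstein's inequality and \citet[Lemma 2.2.10]{VW} give
\begin{align}\label{bern}
\E\max_{(s,t)}|\mathbb V(t)-\mathbb V(s)|\le C\Big(\sqrt{h^\gamma\log(2N)}+\frac{\log(2N)}{\sqrt n}\Big).
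\end{align}
The same bound holds for $G$.

If $m_n=T$, let $\pi$ be the identity. Otherwise $m_n=\lceil n^{1/(1+\gamma)}\rceil$. For $j\ge1$, divide $[0,1]$ into $j$ equal intervals, and let $\pi_j$ send each grid point to the first grid point in its interval. Put $k=\lceil n^{1/\gamma}\rceil$ and $\pi=\pi_{m_n}\circ\pi_k$. The step from $t$ to $\pi_kt$ involves $T$ pairs with $h^\gamma\le1/n$. By \eqref{bern} it costs at most $Cn^{-1/2}\log T=C\varepsilon_n^2$. The step from $\pi_kt$ to $\pi t$ involves at most $k$ pairs with $h^\gamma=m_n^{-\gamma}\le m_n/n$. Since $\log(2k)\le C\log(2m_n)\le Cm_n$, it costs at most $C\nu_n$.

(c) Proposition \ref{prop1} couples $\mathbb V$ and $G$ on the set $\pi(\bm t)$ with expected error at most $C\nu_n$. Extend each vector to the whole grid by its own conditional law, and use (b). This proves the first claim. The second follows from the first and (a), because $\nu_n\le C$.
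\end{proof}

\begin{proof}[Proof of Lemma \ref{lem5}]
We use Kolmogorov's exponential bounds \citep[Theorem 5.2.2]{Stout} in the following form. If $S$ is a centered binomial variable with variance $v^2$, and if $x\to\infty$ with $x=o(v)$, then
\begin{align}\label{md}
P(\pm S>xv)=\exp\{-(1+o(1))x^2/2\}.
\end{align}

Given $D$, the number of positive curves is $n_0=n-\lceil n\tau\rceil+D\sim(1-\tau)n$. We have $\hat\mu_n(t_l)=Q(\tau+(1-\tau)O_l)$, where $O_1,\dots,O_T$ are independent copies of the $D$th smallest of $n_0$ uniform variables. Put $H_l=(n_0O_l-D)/\sqrt D$. Then
\[
P(H_l\le x)=P\Big(\mathrm{Bin}\big(n_0,(D+x\sqrt D)/n_0\big)\ge D\Big).
\]
For $|x|=o(\sqrt D)$ this binomial variable has variance $(1+o(1))D$. Hence $H_1\rightsquigarrow N(0,1)$. By \eqref{md}, both tails of $H_1$ at $x$ equal $\exp\{-(1+o(1))x^2/2\}$ when $x\to\infty$ and $x=o(\sqrt D)$. If $T\to\infty$, it follows that $\max_lH_l$ and $-\min_lH_l$ are both $(1+o_p(1))\sqrt{2\log T}$.

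Whether $T$ is constant or tends to infinity, $\max_l|H_l|=o_p(\sqrt D)$, and so $\max_lO_l=o_p(1)$. The mean value theorem and $Q'(\tau)=1/f_0$ now give
\[
\Delta_n=(1+o_p(1))\,\osc(H_1,\dots,H_T)/\sqrt{\log T}.
\]
If $T\to\infty$, this tends to $2\sqrt2$. If $T$ is constant, it converges in law to $\Delta^{(T)}$, the range of $T$ independent standard normal variables divided by $\sqrt{\log T}$. Each $\Delta^{(T)}$ is positive, and $\Delta^{(T)}\to2\sqrt2$ in probability as $T\to\infty$. We can therefore choose $0<c_*<2\sqrt2<C_*$ with $P(c_*<\Delta^{(T)}<C_*)\ge0.9$ for all $T\ge2$. Every subsequence has a further subsequence along which $T$ is constant or tends to infinity, and the lemma follows.
\end{proof}

\end{document}
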